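# The Exact Price of Disagreement in Validating Collective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A collective classifier can be validated through a holdout classifier's error rate $r$ and the rate of disagreement $d$ between the two. We determine how far any method can improve on this over a large cohort. For binary labels, the shortest confidence interval that can be guaranteed for every classifier has limiting length $2\min\{d,\,1-d,\,r(1-r)\}$. So disagreement must be paid for in full exactly when $d\le r(1-r)$. We also give the formula for any fixed number of classes. The upper bound allows any failure probability that is not exponentially small. The lower bound requires a failure probability of at most $1/(40\sqrt v)$ for $v$ labeled nodes, or at most $1/10$ if the holdout classifier performs at chance.

## 1 Introduction

Labels in a network serve two purposes. They help us classify other nodes, and they tell us how well we have done so. In collective classification [2], each known label may affect every prediction, so the two purposes compete.

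Bax, Li, Sonmez, and Cataltepe [1] reconcile them for a cohort, a set of nodes split at random into labeled and unlabeled parts. They withhold the cohort's labels, validate the resulting holdout classifier, and count each disagreement with the full classifier as a possible error. Apart from sampling terms, their bound is $r+d$. For binary labels, the same reasoning in all directions places the error rate between $|r-d|$ and $\min\{r+d,\,2-r-d\}$. This interval has length $2\min\{d,1-d,r,1-r\}$. But we know more than $r$ and $d$. We know the classification algorithm, and we can run it on any labels we like. We ask how much this knowledge is worth.

Earlier work gives partial answers. Bax and Le [3] study the same holdout method outside networks. Other bounds avoid the disagreement term by assuming locality or stability [4, 5, 6]. Worst likely assignments [7, 8] run a classifier on hypothetical labelings, as we will. There are lower bounds for cross-validation [9] and for black-box tests of algorithms [10]. The closest results are by Gastpar, Nachum, Shafer, and Weinberger [11, 12]. Using parities and nearly orthogonal functions, they exhibit known binary learning rules whose error rates cannot be estimated to within $1/4-o(1)$. They also obtain larger constants for more classes.

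We give matching upper and lower bounds at every holdout error rate $0<r<1$ and every rate of disagreement. The examples in [11, 12] correspond to the peak of our formula, which for binary labels is at $r=d=1/2$. There the holdout interval is all of $[0,1]$, yet we show that every classifier admits an interval of length $1/2+o(1)$. It follows that the constant $1/4$ is the largest possible when unlabeled inputs are available.

The results concern the worst case over classifiers, and a particular classifier may admit much shorter intervals. The lower bound needs a small failure probability unless the holdout classifier performs at chance. The method behind the upper bound uses a number of classifier runs that does not depend on network size, but that number is exponential in the inverse square of the tolerance.

## 2 Results

We first state the optimal range for an error bound (Theorem 1). It follows from a finite-sample lower bound (Theorem 2) and a finite-sample upper bound (Theorem 3). We then apply the upper bound to i.i.d. examples (Corollary 9).

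Both bounds come from asking how different two labelings can be if each is a plausible explanation for the known labels. For the lower bound, we use random codes [13] to make the two explanations independent over the unlabeled nodes. As in [11, 12], the codes are sized so that the known labels barely identify a codeword. For the upper bound, we show that independence is the extreme case: two plausible explanations almost never agree substantially less often than independent ones would.

Let $C$ be a cohort with fixed labels $y\in\{0,\ldots,q-1\}^C$, where $q\ge2$. As in [1], partition $C$ uniformly at random into a validation set $V$ of size $v$ and a working set $W$ of size $w$. We observe $V$ and its labels $y_V$. Write $Pr_A$ for the fraction of nodes in a set $A$ that meet a condition.

Fix the network, its inputs, the known labels outside $C$, and any random seed used for classification. The holdout classification $g_\emptyset$ is then a fixed labeling of $C$. The full classifier $g^*$ is an arbitrary function from observations $(V,y_V)$ to labelings of $W$. Define

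$$r_V=Pr_V\{g_\emptyset\ne y\},\qquad d_W=Pr_W\{g^*\ne g_\emptyset\},\qquad e(y)=Pr_W\{g^*\ne y\}. \tag{1}$$

We observe the first two rates and wish to bound the third. By renaming the labels at each node, we assume from now on that $g_\emptyset=0$ everywhere.

An *interval method* maps observations to closed intervals. It may be randomized, and it may depend on the network and on the function $g^*$ in any way. Given $0<\delta<1$, it is *valid* if, for every $y$, its interval misses $e(y)$ with probability at most $\delta$. Similarly, an upper bound $U$ is valid if $Pr\{U<e(y)\}\le\delta$ for every $y$. These probabilities are over the partition and the method's randomness.

Let

$$\sigma=r(1-r),\qquad \tau=\frac{q-2}{q-1}\,r^2, \tag{2}$$

and define

$$\Gamma_q(r,d)=\begin{cases}\min\{2d,\ 2\sigma,\ 2(1-d)\}&\text{if }q=2,\\[2pt] \min\{2d,\ \sigma+d,\ 2\sigma+\tau,\ \sigma+\tau+1-d\}&\text{if }q\ge3.\end{cases} \tag{3}$$

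This function is 2-Lipschitz in each argument. Its maximum is $1-1/q$, attained at $r=d=1-1/q$.

Consider a sequence of triples $(v,w,\delta)$. Call a length $\ell$ *attainable at* $(r,d)$ if the following holds for some $\eta>0$ and all but finitely many triples. For every network and classifier, some valid interval method has length at most $\ell$ whenever $|r_V-r|\le\eta$ and $|d_W-d|\le\eta$. The *optimal range* is the infimum of the attainable lengths.

**Theorem 1** *Fix $q\ge2$, $0<r<1$, and $0\le d\le1$. Let $v,w\to\infty$ with $\ln(v/\delta)=o(\min\{v,w\})$. Suppose that $\delta\le1/(40\sqrt v)$, or that $r=1-1/q$ and $\delta\le1/10$. Then the optimal range at $(r,d)$ is $\Gamma_q(r,d)$.*

The lower bound applies even to one-sided error bounds:

**Theorem 2** *Let $0<r<1$ and $\epsilon>0$, and let $d\in[0,1]$ with $dw$ an integer. There are a network and a classifier, with $d_W=d$ for every observation, such that every valid upper bound $U$ has a labeling $y$ for which*

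$$Pr\{|r_V-r|\le\epsilon\ \wedge\ U\ge e(y)+\Gamma_q(r,d)-\epsilon\}\ \ge\ \pi-7e^{-\epsilon^2\min\{v,w\}/2}. \tag{4}$$

*Here $\pi$ depends only on $q,r,v,\delta$, and:*

*(a) $\pi\ge 1/(16\sqrt v)-\delta$.*

*(b) If $r=1-1/q$, then $\pi\ge1/4-\delta$.*

*(c) For fixed $q$ and $r$, $\pi\to1$ as $\ln(1/\delta)/\sqrt v\to\infty$. If $r=1-1/q$, then $\delta\to0$ suffices.*

The upper bound places no conditions on the classifier:

**Theorem 3** *Let $0<\epsilon\le1$ and $m=\lceil4\epsilon^{-2}\ln(5q/\delta)\rceil$. If $v,w\ge m$, then every classifier has a valid interval method whose length is always at most*

$$\Gamma_q(r_V,d_W)+9q\epsilon. \tag{5}$$

*The method uses at most $(4q)^m$ runs of the classifier and one linear program of size $q^{O(m)}$.*

We use Hoeffding's inequality [14] in the following form. Take $N$ values in an interval of length $L$, either independent or sampled without replacement. Their mean deviates from its expectation by more than $\epsilon$ in a given direction with probability at most $e^{-2N\epsilon^2/L^2}$.

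We begin with the construction for Theorem 2. Let $p$ be the distribution with $p(0)=1-r$ and $p(k)=r/(q-1)$ for $k\ne0$. Give each node $i\in C$ an input consisting of two independent random arrays,

$$c_i(1),\ldots,c_i(M)\qquad\text{and}\qquad c'_i(1),\ldots,c'_i(M'). \tag{6}$$

Every entry has distribution $p$, the entries within an array are pairwise independent, and the nodes' inputs are i.i.d. Reading across nodes gives two lists of labelings of $C$, denoted $c(a)$ and $c'(b)$.

With no cohort labels, the classifier outputs 0. Given $(V,y_V)$, it finds the least $a$ and the least $b$ such that $c(a)_V=y_V=c'(b)_V$. Among labelings $g$ of $W$ with exactly $dw$ nonzero entries, it outputs the first that maximizes

$$Pr_W\{g=c(a)\}-Pr_W\{g=c'(b)\}. \tag{7}$$

If $a$ or $b$ does not exist, it outputs the first labeling with $dw$ nonzero entries.

Say that $a$ is *matched* if no earlier labeling in the first list equals $c(a)$ on $V$, and some labeling in the second list does. Let $b(a)$ be the index of the first such labeling in the second list. We need two lemmas. In both, $a$ is uniform on $\{1,\ldots,M\}$ and independent of the inputs and the partition. The first lemma says that matches are frequent enough.

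**Lemma 4** *We can select $M$ and $M'$ so that $Pr\{a\text{ is matched}\}-\delta M'/M\ge\pi$, for a value $\pi$ with the properties in Theorem 2.*

**Proof of Lemma 4.** Let $Q=\prod_{i\in V}p(c_i(a))$. The pattern $c(a)_V$ is independent of $a$. Condition on $V$ and this pattern. Each other labeling in either list has the same pattern with probability $Q$. By a sum bound and an average over $a$, no earlier labeling in the first list has it with probability at least $1-(M-1)Q/2$.

Independently, let $N$ count the labelings in the second list that have the pattern. Pairwise independence gives $EN^2\le M'Q+(M'Q)^2$, and $Pr\{N>0\}\ge(EN)^2/EN^2$. So, with $x_+=\max\{x,0\}$,

$$Pr\{a\text{ is matched}\}-\frac{\delta M'}{M}\ \ge\ E\left[\Big(1-\frac{(M-1)Q}{2}\Big)_+\frac{M'Q}{1+M'Q}\right]-\frac{\delta M'}{M}. \tag{8}$$

Let $\pi$ be the largest value of the RHS among the following choices.

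For (a), note that $Q$ is a function of the number of nonzero entries in $c(a)_V$. That number is binomial with variance at most $v/4$. By Chebyshev's inequality, a set of at most $3\sqrt v$ values has probability at least $3/4$. So $Q$ takes some value $Q_0$ with probability at least $1/(4\sqrt v)$. Set $M=M'=\lceil1/Q_0\rceil$. When $Q=Q_0$, both factors in the expectation are at least $1/2$.

For (b), $Q=q^{-v}$ always. Set $M=M'=q^v$.

For (c), let $H$ be the entropy of $p$ in nats. Set $M=\lceil\delta^{1/4}e^{vH}\rceil$ and $M'=\lceil\delta^{-1/2}\rceil M$. The variable $\ln Q$ has mean $-vH$ and variance $O(v)$, and its variance is zero if $r=1-1/q$. So, under either condition in (c), $\delta^{1/8}\le Qe^{vH}\le\delta^{-1/8}$ with probability tending to one. On that event, $(M-1)Q\le\delta^{1/8}$ and $M'Q\ge\delta^{-1/8}$. Also $\delta M'/M\le2\sqrt\delta$. $\square$

The second lemma says that the two labelings in a match give the classifier different error rates.

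**Lemma 5** *The probability that $a$ is matched and*

$$e(c'(b(a)))-e(c(a))<\Gamma_q(r,d)-\epsilon \tag{9}$$

*is at most $5e^{-\epsilon^2w/2}$.*

**Proof of Lemma 5.** Condition on $a$, $V$, and the inputs in $V$. These determine whether $a$ is matched and, if so, $b=b(a)$. The pairs $(s,s')=(c_i(a),c'_i(b))$ for $i\in W$ remain i.i.d. with distribution $p\times p$. The two labelings give the same observation, so the LHS of Inequality 9 is the maximum of Expression 7.

A node contributes $\mathbf 1[g=s]-\mathbf 1[g=s']$ to that expression, before division by $w$. Let $u$ be its contribution when $g=0$, and let $u+\psi$ be its largest contribution when $g\ne0$. Then $Eu=0$, and $\psi$ has the following distribution.

| Condition | Probability | $\psi$ |
|---|---|---|
| $s\ne0,\ s'=0$ | $\sigma$ | $2$ |
| $s\ne s'$, both nonzero | $\tau$ | $1$ |
| $s=s'$ | $1-2\sigma-\tau$ | $0$ |
| $s=0,\ s'\ne0$ | $\sigma$ | $-2$ if $q=2$, and $-1$ if $q\ge3$ |

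Take probability mass $d$ from the top of the table. The integral of $\psi$ over this mass is $\Gamma_q(r,d)$. Since $\psi\le\lambda+(\psi-\lambda)_+$, for every $\lambda$ we have

$$\lambda d+E[u+(\psi-\lambda)_+]\ge\Gamma_q(r,d). \tag{10}$$

The classifier places its nonzero labels on $dw$ nodes with the largest values of $\psi$. Let $\lambda$ be the least of those values, or $\lambda=2$ if $d=0$. Then the maximum of Expression 7 is

$$\lambda d+\frac1w\sum_{i\in W}[u_i+(\psi_i-\lambda)_+]. \tag{11}$$

Each summand equals $\max\{u_i,\,u_i+\psi_i-\lambda\}$. Both $u_i$ and $u_i+\psi_i$ are in $[-1,1]$, so for fixed $\lambda$ the summands lie in an interval of length 2. Apply Hoeffding's inequality to each of the five values $\lambda\in\{-2,\ldots,2\}$, and use Inequality 10. $\square$

**Proof of Theorem 2.** Let $y=c(a)$. Let $G$ be the event that $a$ is matched, Inequality 9 fails, and $|r_V-r|\le\epsilon$. By Lemmas 4 and 5 and Hoeffding's inequality,

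$$Pr\{G\}\ge\pi+\frac{\delta M'}{M}-7e^{-\epsilon^2\min\{v,w\}/2}. \tag{12}$$

Fix inputs for which this holds with the probability taken over only $a$ and $V$. This fixes the network and the classifier.

Let $U$ be a valid upper bound. For each $V$, different matched indices have different patterns on $V$, so $a\mapsto b(a)$ is one-to-one. Therefore, for each $V$ and each random seed for $U$,

$$\sum_{a\text{ matched}}\mathbf 1\big[U(V,c(a)_V)<e(c'(b(a)))\big]\ \le\ \sum_{b=1}^{M'}\mathbf 1\big[U(V,c'(b)_V)<e(c'(b))\big]. \tag{13}$$

By validity, the RHS has expectation at most $\delta M'$. So the probability that $a$ is matched and $U<e(c'(b(a)))$ is at most $\delta M'/M$. On the rest of $G$, the event in Inequality 4 holds. This proves Inequality 4 on average over $a$, and hence for some $a$. $\square$

To prove Theorem 3, we use three lemmas about a balanced cohort. In all three, $v=w=m$, $0<\epsilon\le1$, and $\epsilon m\ge1$.

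Let $\mu$ be any distribution over labelings. Draw $Y$ from $\mu$, independently of $V$. Then draw $Y'$ from $\mu$ conditioned on agreeing with $Y$ over $V$. Given the observation, $Y$ and $Y'$ are i.i.d., so $(V,Y')$ has the same distribution as $(V,Y)$. (Such pairs are a standard tool in Bayesian inference; refer to [15].) The first lemma is the main step. It bounds their agreement from below, for each class separately and uniformly over $\mu$.

**Lemma 6** *Fix a class $k$, and let $\rho_k=Pr_V\{Y=k\}$. Then*

$$Pr\big\{Pr_W\{Y=Y'=k\}<\rho_k^2-5\epsilon\big\}\le2e^{-\epsilon^2m/2}. \tag{14}$$

**Proof of Lemma 6.** Call the event in Inequality 14 *bad*. Let $t=\lfloor\epsilon m\rfloor\ge\epsilon m/2$, and let $j=\rho_km$. The bad event requires $\rho_k^2>5\epsilon$, so it requires $j\ge t$.

Whenever $j\ge t$, select a set $T$ of $t$ nodes uniformly from the nodes in $V$ with label $k$. Let $B=V-T$. Write $\mu(y_A)$ for the probability that $Y$ agrees with $y$ over a set $A$. A tuple $(B,T,y,y')$ can occur only if $y_B=y'_B$ and $y=y'=k$ over $T$. For $y$ and $y'$ in the support of $\mu$, its probability is then

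$$\frac{\mu(y)\mu(y')}{\binom{2m}{m}\binom jt\,\mu(y_{B\cup T})}. \tag{15}$$

Note that $B$ and $y_B$ determine $j$. Let $\theta=e^{-\epsilon t}$, and call the tuple *light* if

$$\mu(y_{B\cup T})<\theta\,\mu(y_B)\binom jt\Big/\binom mt. \tag{16}$$

First consider light tuples. Fix $B$, $T$, and $y_B$, which together determine lightness. Summing Expression 15 over $y$ and $y'$ gives

$$\frac{\mu(y_{B\cup T})}{\binom{2m}{m}\binom jt}<\frac{\theta\,\mu(y_B)}{\binom{2m}{m}\binom mt}. \tag{17}$$

Sum over $y_B$ and over the $\binom{2m}{m}\binom mt$ pairs $(B,T)$. Light tuples have total probability at most $\theta$.

Now consider bad tuples that are not light. Fix $B$, $y$, and $y'$, and let $h$ be the number of nodes outside $B$ where $y=y'=k$. There are $\binom ht$ choices for $T$. Each gives $Pr_W\{y=y'=k\}=(h-t)/m$, so badness implies $h/m<\rho_k^2-4\epsilon$. Also $(j-t)^2/m^2\ge(\rho_k-\epsilon)^2\ge\rho_k^2-2\epsilon>0$. Hence

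$$\frac{\binom ht\binom mt}{\binom jt^2}\le\left(\frac{hm}{(j-t)^2}\right)^t\le\left(\frac{\rho_k^2-4\epsilon}{\rho_k^2-2\epsilon}\right)^t\le(1-2\epsilon)^t\le\theta^2. \tag{18}$$

Use the reverse of Inequality 16 in Expression 15, and sum over these choices of $T$. By Inequality 18, the sum is at most

$$\frac{\theta}{\binom{2m}{m}}\cdot\frac{\mu(y)\mu(y')}{\mu(y_B)}. \tag{19}$$

For each $B$, the second factor sums to one over pairs with $y_B=y'_B$. There are $\binom{2m}{m-t}\le\binom{2m}{m}$ sets $B$. So these tuples also have total probability at most $\theta$. Finally, $2\theta\le2e^{-\epsilon^2m/2}$. $\square$

The next lemma converts agreement into a bound on the difference between error rates.

**Lemma 7** *Let $\ell=\Gamma_q(r_V,d_W)+6q\epsilon$. For every $\mu$ and every classifier,*

$$Pr\{|e(Y')-e(Y)|>\ell\}\le4q\,e^{-\epsilon^2m/2}. \tag{20}$$

**Proof of Lemma 7.** Write $r=r_V$ and $d=d_W$. Suppose that $Pr_W\{Y=Y'=k\}\ge\rho_k^2-5\epsilon$ for all $k$, and that $Pr_W\{Y\ne0\}$ and $Pr_W\{Y'\ne0\}$ are both within $\epsilon$ of $r$. A difference of $\epsilon$ between rates over $V$ and $W$ is a difference of $\epsilon/2$ between rates over $V$ and $C$. So, by Lemma 6 and Hoeffding's inequality, these conditions fail with probability at most $(2q+4)e^{-\epsilon^2m/2}\le4qe^{-\epsilon^2m/2}$.

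Since $\rho_0=1-r$, the conditions give

$$Pr_W\{Y\ne0\wedge Y'=0\}\le(1-r+\epsilon)-\big((1-r)^2-5\epsilon\big)=\sigma+6\epsilon, \tag{21}$$

and the same with $Y$ and $Y'$ exchanged. Since $\sum_{k\ne0}\rho_k^2\ge r^2/(q-1)$, they also give

$$Pr_W\{Y\ne0\wedge Y\ne Y'\}\le r-\frac{r^2}{q-1}+(5q-4)\epsilon=\sigma+\tau+(5q-4)\epsilon. \tag{22}$$

Let $\Delta=e(Y')-e(Y)=Pr_W\{g^*=Y\}-Pr_W\{g^*=Y'\}$. It is within $2\epsilon$ of the mean over $W$ of

$$\mathbf 1[g^*=Y]-\mathbf 1[g^*=Y']-\mathbf 1[Y=0]+\mathbf 1[Y'=0]. \tag{23}$$

This expression is zero where $g^*=0$. Elsewhere it is at most $1+\mathbf 1[Y\ne0\wedge Y'=0]$. By Inequality 21,

$$\Delta\le\min\{2d,\ \sigma+d\}+8\epsilon. \tag{24}$$

Also $\Delta\le Pr_W\{g^*=Y\ne Y'\}$. Inequality 22 covers the nodes in this event that have $Y\ne0$. The remaining nodes have $g^*=0$, $Y=0$, and $Y'\ne0$. So

$$\Delta\le\sigma+\tau+\min\{\sigma,\ 1-d\}+(5q+2)\epsilon. \tag{25}$$

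If $q=2$, replace 0 by 1 in Expression 23. It then vanishes where $g^*=1$, so $\Delta\le2(1-d)+2\epsilon$. Together, these bounds give $\Delta\le\ell$. By symmetry, $-\Delta\le\ell$. $\square$

The last lemma removes the distribution $\mu$.

**Lemma 8** *Every classifier on a balanced cohort has an interval method with length $\ell=\Gamma_q(r_V,d_W)+6q\epsilon$ that, for every $y$, misses $e(y)$ with probability at most $\sqrt{8q}\,e^{-\epsilon^2m/4}$.*

**Proof of Lemma 8.** First fix $\mu$. Condition on an observation, which determines $\ell$. Let $\beta$ be the conditional probability that $|e(Y')-e(Y)|>\ell$. Let $x$ be the least value in $\{0,1/m,\ldots,1\}$ with $Pr\{e(Y)\le x\}>\sqrt{\beta/2}$. Then $Pr\{e(Y)<x\}\le\sqrt{\beta/2}$. Since $Y$ and $Y'$ are conditionally i.i.d.,

$$\beta\ge2\,Pr\{e(Y)\le x\}\,Pr\{e(Y)>x+\ell\}, \tag{26}$$

so $Pr\{e(Y)>x+\ell\}\le\sqrt{\beta/2}$ as well. Thus $[x,x+\ell]$ misses with conditional probability at most $\sqrt{2\beta}$. Average over observations. By Jensen's inequality and Lemma 7, the probability of a miss is at most $\sqrt{8q}\,e^{-\epsilon^2m/4}$.

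Now consider a finite zero-sum game. One player selects $y$, the other selects a left endpoint $x$ for each observation, and the payoff is the probability of a miss. We have bounded the payoff of the best response to every mixed strategy $\mu$. By von Neumann's minimax theorem [16], a single mixed strategy for the second player achieves the same bound against every $y$. $\square$

**Proof of Theorem 3.** Select $V'\subseteq V$ and $W'\subseteq W$ uniformly at random, each of size $m$. Condition on $V-V'$ and $W-W'$. Then $V'|W'$ is a uniform partition of the balanced cohort $C'=V'\cup W'$.

Define a classifier on $C'$ as follows. Given any $m$ nodes of $C'$ with any labels, add the known labels of $V-V'$, run $g^*$, and report its output on the other $m$ nodes of $C'$. This function does not depend on the actual partition of $C'$. Tabulating it takes $\binom{2m}{m}q^m\le(4q)^m$ runs.

From the table alone, compute a method as in Lemma 8, which applies because $\epsilon m\ge1$. This is a linear program. It has a probability variable for each observation and left endpoint, and a failure constraint for each of the $q^{2m}$ labelings. Apply the method to the actual observation $(V',y_{V'})$.

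Let $r'$, $d'$, and $e'$ be the rates in Equation 1, computed over $V'$ and $W'$. If $|r'-r_V|\le\epsilon$ and $|d'-d_W|\le\epsilon$, output the interval with each end extended by $\epsilon$. Otherwise output $[0,0]$. By the Lipschitz property of $\Gamma_q$, the length is at most

$$\Gamma_q(r_V,d_W)+4\epsilon+6q\epsilon+2\epsilon\le\Gamma_q(r_V,d_W)+9q\epsilon. \tag{27}$$

A miss requires that the interval from Lemma 8 misses $e'$, or that one of $|r'-r_V|$, $|d'-d_W|$, and $|e'-e(y)|$ exceeds $\epsilon$. Apply Hoeffding's inequality to these three differences, conditioning only on $V$. The total failure probability is at most

$$\sqrt{8q}\,e^{-\epsilon^2m/4}+6e^{-2\epsilon^2m}\le5q\,e^{-\epsilon^2m/4}\le\delta.\ \square \tag{28}$$

**Proof of Theorem 1.** For each fixed $\epsilon$, Theorem 3 eventually applies. By continuity, every length greater than $\Gamma_q(r,d)$ is attainable.

Suppose that some $\ell<\Gamma_q(r,d)$ is attainable, with tolerance $\eta$. Fix a positive $\epsilon<\min\{\eta,(\Gamma_q(r,d)-\ell)/2\}$. Take the classifier from Theorem 2 with disagreement rate $\lfloor dw\rfloor/w$, and let $U$ be the right endpoint of its interval.

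By parts (a) and (b), $\pi-\delta\ge1/(80\sqrt v)$ under either hypothesis on $\delta$. Since $\ln v=o(\min\{v,w\})$, the RHS of Inequality 4 eventually exceeds $\delta$. So, with positive probability, the event in Inequality 4 holds and the interval contains $e(y)$. For large $w$, the observed rates are then within $\eta$ of $(r,d)$, and the length is at least $\Gamma_q(r,d)-2/w-\epsilon>\ell$. This is a contradiction. $\square$

Theorem 3 also applies outside the transductive setting, if we can sample unlabeled inputs:

**Corollary 9** *Let $\epsilon$ and $m$ be as in Theorem 3. Consider any deterministic learning rule trained on $v\ge m$ i.i.d. examples. There is a randomized estimator, based on those examples and $m$ fresh unlabeled inputs, that for every distribution is within $\frac12(1-1/q)+5q\epsilon$ of the trained classifier's out-of-sample error rate with probability at least $1-2\delta$.*

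**Proof of Corollary 9.** Let $V$ be the training examples and $W$ the fresh examples, with their unseen labels. The rule may depend on the order of its examples, so draw $v$ independent uniform tags, sort them, and assign them to $V$ in order. Give $W$ independent uniform tags too, and let $g^*$ order its training examples by tag. Given the set of tagged examples, the partition $V|W$ is uniform.

Output the midpoint of the interval from Theorem 3. Since $\Gamma_q\le1-1/q$, it is within $\frac12(1-1/q)+\frac92q\epsilon$ of the error rate over $W$, except with probability $\delta$. That rate is within $\epsilon$ of the out-of-sample error rate, except with probability $2e^{-2\epsilon^2m}\le\delta$. $\square$

## 3 Analysis, Requirements, and Extensions

We now compare the results with earlier bounds and review what they require. Under the conditions of Theorem 1, $\Gamma_q(r,d)=2d$ exactly when $d\le r(1-r)$. In that region, the bound $r+d$ of [1] cannot be improved to first order in the worst case. In our construction, both matched labelings have holdout error rates near $r$, so the full classifier's error rates lie in approximately $[r-d,\,r+d]$. They differ by almost $2d$, so they are near its two ends. For example, with $r=0.2$ and $d=0.15$, a classifier can have error rate near $0.05$ when a valid bound must report at least about $0.35$.

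For binary labels, Theorem 3 is asymptotically shorter than the holdout interval whenever $\min\{d,1-d\}>r(1-r)$. At $r=d=0.3$, the length falls from $0.6$ to $0.42$. With three or more classes there is an extra region, $\sigma<d<\sigma+\tau$, where each added disagreement costs half as much as the first ones. Corollary 9 shows that the constant $1/4$ in [11, 12] cannot be increased when the input distribution can be sampled. For eleven classes, it gives $5/11\approx0.4545$, against the lower bound of $0.45$ reported in [11].

The lower bound also covers the i.i.d. cohort model of Corollary 5 in [1]. For each fixed $a$ or $b$, our nodes are i.i.d. So we may leave the inputs random and include them in the expectation of Inequality 13.

The hard classifier need not be slow. For $q=2$, $r=1/2$, and $M=M'=2^v$, index each list by $a\in\mathbb F_2^v$. Let $c_i(a)=\alpha_i+\langle a,\xi_i\rangle$, with a uniform bit $\alpha_i$ and a uniform vector $\xi_i$, and form $c'$ independently in the same way. Each input then has $2v+2$ bits, which can be represented as links to earlier nodes. The classifier needs only Gaussian elimination and sorting.

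The condition on $\delta$ comes from Lemma 4. Unless $r=1-1/q$, the variable $\ln Q$ fluctuates on the scale $\sqrt v$. So part (a) of Theorem 2 forces a loose bound only with probability of order $1/\sqrt v$. Part (c) forces one with probability near one, at smaller $\delta$. For fixed $\delta$ and $r\ne1-1/q$, Theorem 3 still holds, but we do not claim that it is optimal.

Finally, for fixed $q$ and $\epsilon$, the method in Theorem 3 uses a number of classifier runs that is polynomial in $1/\delta$. The degree is of order $1/\epsilon^2$, which is too large for practical use. It remains open whether the range $\Gamma_q+\epsilon$ can be reached with a number of runs polynomial in $1/\epsilon$ and $\ln(1/\delta)$.
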